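# TIGHT 2e BOUNDS FOR k-MEDIANS DENDROGRAMS WITH MEDOIDS OR INHERITED REPRESENTATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dendrogram provides a k-clustering for every k, but nested clusterings cannot all be optimal. Fast linkage methods for the k-medians objective add a second restriction: a merged cluster inherits the representative of one of its two parts. For the worst-case loss caused by nesting, the known bounds were 1.618 and 16.

We prove that the loss is at least $2e\approx5.44$, even when the medoid of every cluster is recomputed. We match this bound in two ways, both using only inherited representatives. First, a random dendrogram has expected cost at most $2e\cdot\mathrm{OPT}_k$ for every k. This is optimal under inheritance, and it settles the randomized competitive ratio of Plaxton's hierarchical median problem. Second, every instance has a single constant-factor dendrogram whose level k costs at most $(2e+\varepsilon)\mathrm{OPT}_{\lfloor k/C\rfloor}$ for all $k\ge C$, where $C$ depends only on $\varepsilon$. No choice of $C$ allows a constant below $2e$.

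## 1 INTRODUCTION

A hierarchical clustering of $n$ points is built by $n-1$ merges, and stopping after $n-k$ of them gives a k-clustering. Under the k-medians objective, each cluster pays the sum of the distances from its points to its medoid. Ideally, every level would be about as good as a clustering computed for that value of k alone.

Linkage methods pursue this goal greedily. The `msi` method (Schubert, 2021) performs the merge that increases the cost least. Anonymous (2027) obtains the much faster `f-msi` through *representative inheritance*: the union of two clusters keeps the representative of the larger one. That work measures two gaps experimentally, one between hierarchical and flat clusterings and one between inherited representatives and medoids. It bounds the effect of a single merge and leaves worst-case guarantees for the whole hierarchy open.

This raises two questions that do not depend on a particular linkage rule. How close to the flat optima can a dendrogram with inherited representatives be? Can recomputing medoids improve the worst case? We show that the constant $2e$ governs both questions.

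### 1.1 Our Contributions

- **Lower bounds.** On some instances, every dendrogram loses a factor arbitrarily close to $2e$ at some level, even with exact medoids. With inherited representatives, the same holds in expectation for random dendrograms (Theorem 5.1).
- **An optimal randomized algorithm.** `prop-merge` turns any list of flat solutions into a dendrogram with inherited representatives. At every level it loses an expected factor of at most $2e$ (Theorem 3.1).
- **One dendrogram for all levels.** `stag-merge` attains $2e+\varepsilon$ at all levels simultaneously, against optima with a constant factor fewer clusters. It also stays within a constant factor of $\mathrm{OPT}_k$ itself (Theorem 4.1). Theorem 5.1 shows that $2e$ is the best constant in this statement.

| Setting | Previous bounds | This paper |
|---|---|---|
| Medoids, one dendrogram, against $\mathrm{OPT}_k$ | $[1.618,\,16]$ | $[2e,\,14]$ |
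| Inherited, in expectation, against $\mathrm{OPT}_k$ | at most $10.03$ | exactly $2e$ |
| Medoids or inherited, one constant-factor dendrogram, against $\mathrm{OPT}_{\Omega(k)}$ | no tight bound | infimum exactly $2e$ |

**Limitations.** We do not close the gap in the first row, although we conjecture that the answer is $2e$. Our algorithms take flat solutions as input and are not linkage rules. The constants in Theorem 4.1 and the instances in Theorem 5.1 are very large. As in Anonymous (2027), any input point may be a center, and a medoid must belong to its cluster.

### 1.2 Related Work

**Hierarchical and incremental medians.** Dendrograms with inherited representatives are the solutions of the hierarchical median problem, for which Plaxton (2006) gave the first constant factor. Given an $\alpha$-approximation for k-medians, Lin et al. (2010) obtain $20.71\alpha$ deterministically and $10.03\alpha$ in expectation. The incremental median problem nests only the centers and not the clusters. For that easier problem, the expected ratio $2e$ was known (Chrobak et al., 2008; Lin et al., 2010). Its deterministic lower bounds are 2 (Mettu and Plaxton, 2003) and 2.01 (Chrobak and Hurand, 2011).

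**The price of hierarchy.** Arutyunova and Röglin (2022) use this name for the best ratio that a single dendrogram can always guarantee. They determine it for radius and diameter objectives. For k-medians, the upper bound 16 is due to Dai (2014) and the lower bound 1.618 to Nikoleit et al. (2026).

**Techniques we borrow.** Geometric thresholds with a random offset, and the averaging argument that proves them optimal, come from online bidding (Chrobak et al., 2008). Choosing a survivor with probability proportional to weight is used in network design (Meyerson et al., 2008). Separating the inner and outer points of a cluster is common in coreset constructions (Chen, 2009). Our hard instance uses layers of increasingly long edges, as in Arutyunova and Röglin (2022), and heavy points around light centers, as in Mettu and Plaxton (2003).

## 2 PRELIMINARIES

The input is a set $\mathcal X$ of $n$ points with a metric $d$. Points may coincide, which is only a convenience (Appendix C.4). Let $\mathrm{dsum}(p,A)=\sum_{x\in A}d(p,x)$ and

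$$\mathrm{OPT}_k=\min_{S\subseteq\mathcal X,\ |S|\le k}\ \sum_{x\in\mathcal X}d(x,S).$$

A dendrogram is a sequence of partitions $\mathcal H_n,\dots,\mathcal H_1$, where $\mathcal H_n$ consists of singletons and $\mathcal H_k$ arises from $\mathcal H_{k+1}$ by one merge. The k-medians cost of level k is

$$\mathrm{cost}_k=\sum_{A\in\mathcal H_k}\min_{p\in A}\mathrm{dsum}(p,A).$$

**Inherited representatives.** A singleton is represented by its point. Merging $B$ *into* $A$ gives the union the representative $r_A$, and has *movement* $|B|\,d(r_A,r_B)$. When $|B|\le|A|$, this is the linkage distance of `f-msi`. Let $\mathrm{icost}_k=\sum_{A\in\mathcal H_k}\mathrm{dsum}(r_A,A)$, and let $\mathrm{mov}_k$ be the total movement of the first $n-k$ merges. The triangle inequality gives

$$\mathrm{cost}_k\le \mathrm{icost}_k\le \mathrm{mov}_k .$$

**States and groups.** We identify each current cluster with its representative. The *state* $w$ assigns to each representative the size of its cluster, and zero to every other point. Let $\mathrm{val}(w,S)=\sum_u w(u)\,d(u,S)$.

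To *group by* $S$, assign each representative to its nearest center in $S$, breaking ties by a fixed order. A *group* consists of the representatives assigned to one center. We use two further consequences of the triangle inequality.

- **(F1)** Merges of total movement $\mu$ increase $\mathrm{val}(w,S)$ by at most $\mu$, for every $S$.
- **(F2)** Suppose $u,v$ are in the group of center $h$ and $d(v,h)\le d(u,h)$. Then merging $u$ into $v$ has movement at most $2w(u)\,d(u,h)$.

## 3 THE prop-merge ALGORITHM

The input consists of center sets $S_1,\dots,S_n$ with $|S_k|\le k$ and $S_n=\mathcal X$. Let $c_k=\sum_x d(x,S_k)$.

The danger of inheritance is that representatives drift away from the centers needed at coarser levels, so that errors compound. `prop-merge` avoids this by letting a cluster keep its representative with probability proportional to its size. In expectation, the state then never changes.

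**Algorithm 1** `prop-merge`

1. Draw $\theta$ uniformly from $[0,1)$. For $j\in\mathbb Z$, let $b_j=e^{j+\theta}$ and $k_j=\min\{k:c_k\le b_j\}$.
2. Start with a $j$ for which $b_j$ is smaller than every positive $c_k$.
3. (Stage $j$.) Group by $S_{k_j}$. In each group, choose $v$ with probability proportional to $w(v)$, and merge the other members into $v$ one at a time.
4. If more than one cluster remains, increase $j$ by one and return to step 3.

**Theoretical Analysis.** The following theorem is proved in Appendix A.

**Theorem 3.1.** *For every $k$,* `prop-merge` *satisfies $\mathbb E[\mathrm{mov}_k]\le 2e\,c_k$. In particular, with optimal sets $S_k$, it satisfies $\mathbb E[\mathrm{icost}_k]\le 2e\,\mathrm{OPT}_k$.*

**Time Complexity.** A stage that repeats the previous center set does nothing and can be skipped, so at most $n$ stages remain. Given the flat solutions and their assignments, the running time is $O(n^2)$.

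A polynomial-time $\alpha$-approximation for k-medians thus gives expected ratio $2e\alpha$ in polynomial time. One may take $\alpha=2+\varepsilon$ (Cohen-Addad et al., 2025), and a recent preprint reports $\alpha=1+2/e+\varepsilon$ (OpenAI, 2026).

## 4 THE stag-merge ALGORITHM

A dendrogram drawn by `prop-merge` may be poor at some levels. The next theorem controls all levels of one dendrogram. The proofs for this section are in Appendix B.

**Theorem 4.1.** *For every $\varepsilon\in(0,1]$ there are integers $C$ and $K$ such that every instance has a dendrogram with inherited representatives satisfying*

$$\mathrm{mov}_k\le K\cdot\mathrm{OPT}_k\ \text{ for all }k,\qquad \mathrm{mov}_k\le(2e+\varepsilon)\,\mathrm{OPT}_{\lfloor k/C\rfloor}\ \text{ for all }k\ge C.$$

The construction, which we call `stag-merge`, has three ingredients.

**Removing the random survivor.** We keep a constant number of survivors in each group, one for each pattern of distances to the next few center sets.

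**Lemma 4.2.** *For every $\delta\in(0,1]$ there is a constant $C_1$ with the following property. Let $w$ be a state, and let $T_1,T_2,\dots$ be center sets with $\mathrm{val}(w,T_j)\le\beta_j$, where $\beta_j=\beta_1e^{j-1}$. Then there is a sequence of merges, divided into stages, in which stage $j$ has movement at most $2(1+\delta)\beta_j$ and leaves at most $C_1|T_j|$ clusters.*

**Removing the random offset.** With a single sequence of thresholds, the cost jumps at every stage, and this analysis gives a factor of at least 8. We instead divide the data into populations of nearly equal cost and give each one its own offset. The populations take turns merging, so the average over offsets is realized inside one dendrogram.

**Lemma 4.3.** *For every $\varepsilon\in(0,1]$ there is a power of two $C_0$ with the following property. Let $w$ be a state, and let $S_0,\dots,S_P$ satisfy $|S_p|\le2^p$ and $\mathrm{val}(w,S_p)\le c_p$, where $c_p>0$. Then there is one sequence of merges that, for every $p$, reaches at most $C_02^p$ clusters with movement at most $(2e+\varepsilon/2)c_p$.*

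**Crossing sharp increases of the optimum.** Lemma 4.3 gives no constant factor at levels where $\mathrm{OPT}_{\lfloor k/C\rfloor}$ is far larger than $\mathrm{OPT}_k$. There we switch to a simple form of the doubling method of Lin et al. (2010). Its movement is negligible by the time we switch back.

**Lemma 4.4.** *From every state $w$ there is one sequence of merges that, for every $k$, reaches at most $k$ clusters with movement at most $24\min_{|S|\le k}\mathrm{val}(w,S)$.*

When medoids are recomputed, a variant of this method gives the upper bound in the first row of our table.

**Proposition 4.5.** *Every instance has a dendrogram with $\mathrm{cost}_k\le14\,\mathrm{OPT}_k$ for all $k$.*

## 5 LOWER BOUNDS

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ and all positive integers $C,K$, there is an instance with the following properties.*

*(a) Every dendrogram with $\mathrm{cost}_k\le K\cdot\mathrm{OPT}_k$ for all $k$ has a level $k\ge C$ with $\mathrm{cost}_k>(2e-\varepsilon)\mathrm{OPT}_{\lfloor k/C\rfloor}$.*

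*(b) For every distribution over dendrograms with inherited representatives, there is a level $k$ with $\mathbb E[\mathrm{icost}_k]>(2e-\varepsilon)\mathrm{OPT}_k$.*

Thus the constant $2e$ in Theorems 3.1 and 4.1 is optimal. Taking $C=1$ and $K=6$ in (a) shows that the price of hierarchy for k-medians is at least $2e$. We describe the instance here and give the proofs in Appendix C.

**Parameters.** Choose an integer $M\ge2$ such that, with $q=e^{1/M}$,

$$\Big(1-\frac1M\Big)^2\frac{2eM}{q\,(M+2)}>2e-\varepsilon. \tag{1}$$

Let $L=M^2$. Set $\lambda_i=q^{-i}-q^{-i-1}$ for $1\le i<L$, and $\lambda_L=q^{-L}$. Then

$$\sum_{l\ge i}\lambda_l=q^{-i},\qquad \sum_{i}\lambda_iq^i=(L-1)(1-q^{-1})+1\le M+1. \tag{2}$$

Fix an integer $D$ with $\lambda_iD\ge2eM$ for all $i$. Let $s_0=1$ and $s_i=2CML^2D\,(Ls_{i-1})^D$.

**Clients and hubs.** Take a set $V$ of $N$ *clients*. For each $i\in\{1,\dots,L\}$, partition $V$ into blocks of size $s_i$. Each block has a *hub of rank $i$*, joined to its clients by edges of length $q^i$. Appendix C.1 chooses the partitions so that this bipartite graph $G$ is connected and every cycle has more than $4D$ edges.

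**Tails.** Add a *sink* $\sigma$. Let $\tau=2KD+1$ and $\delta=D/\tau$, so that $2K\delta<1$. Join each hub to $\sigma$ by its own path, called a *tail*, made of $\tau$ edges of length $\delta$. Distances are shortest-path distances.

The hubs and the interior vertices of the tails are the *light* vertices. List them as $y_1,\dots,y_m$, one tail after another, going from the hub towards the sink.

**Multiplicities.** Let $\omega=\tau+1$ and $E=D\sum_{t=1}^m\omega^t$. Fix an integer $W\ge\max\{\omega^{m+1},\,6ME/\delta\}$. Place $\omega^t$ points at $y_t$ and $W$ points at each client. Place more points at $\sigma$ than at all other vertices together.

**Why the instance is hard.** A flat solution can serve every client at distance $q^i$ using the hubs of rank $i$. In a hierarchy, the path from a typical client to its center must also cross the hubs that the client used at finer levels.

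**Lemma 5.2.** *Let $\mathcal Q_1,\dots,\mathcal Q_L$ be partitions of $V$, each refining the next, with $|\mathcal Q_i|\le2CN/s_i$. Give each part of each partition a center in $V\cup\{\sigma\}$, and let $z_i(x)$ be the center of the part of $\mathcal Q_i$ containing $x$. Then*

$$\sum_{i=1}^L\lambda_i\sum_{x\in V}d(x,z_i(x))\ \ge\ \Big(1-\frac1M\Big)N\,\frac{2eM}{q}.$$

This lemma does not allow hubs as centers, although a recomputed medoid could be a hub. The tails prevent this. Through a long sequence of cheap forced merges, they pull every hub into the cluster of the sink before any two clients are joined.

**Lemma 5.3.** *Suppose a dendrogram satisfies $\mathrm{cost}_k\le K\cdot\mathrm{OPT}_k$ for all $k$. Then every cluster at every level $k\le N+1$ has a medoid located in $V\cup\{\sigma\}$.*

## A PROOF OF THEOREM 3.1

Condition on $\theta$, which fixes the center set of every stage. Consider a group with center $h$ and total weight $U$. A member $v$ ends the stage with weight $U$ with probability $w(v)/U$, and with weight zero otherwise. Its expected weight is therefore unchanged. By induction, $\mathbb E[w(x)\mid\theta]=1$ for every point $x$ at the start of every stage.

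Given the current state, the expected movement in this group is

$$\sum_{u,v}\frac{w(u)w(v)}{U}\,d(u,v)\le2\sum_u w(u)\,d(u,h).$$

Sum over the groups and take the expectation over the state. Stage $j$ then has expected movement at most $2c_{k_j}\le2b_j$.

If $c_k=0$, the first stage reaches at most $k$ clusters with no movement. Otherwise, let $J$ be the least index with $b_J\ge c_k$. Then $k_J\le k$, so the first $n-k$ merges are complete by the end of stage $J$. Hence

$$\mathbb E[\mathrm{mov}_k\mid\theta]\le2\sum_{j\le J}b_j=\frac{2e}{e-1}\,b_J .$$

Since $\ln(b_J/c_k)$ is uniform on $[0,1)$, we have $\mathbb E[b_J]=(e-1)c_k$. The theorem follows. □

## B PROOFS OF SECTION 4

### B.1 Proof of Lemma 4.2

Choose an integer $m\ge1$, and then $\eta\in(0,1)$, such that

$$(1+\eta)^m(1+3e^{-m}+4\eta)\le1+\delta .$$

**Stage $j$.** Group by $T_j$. Consider a group with center $h$ and total weight $U$, and let $Y=\sum_uw(u)d(u,h)$ and $r=Y/U$. If $r=0$, merge the whole group with no movement. Otherwise, call $u$ *inner* if $d(u,h)\le r/\eta$, and *outer* if not. By Markov's inequality, the outer members have total weight at most $\eta U$.

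Classify the inner members by the vector

$$\big(\lfloor d(u,T_l)/(\eta r)\rfloor\big)_{l=j+1,\dots,j+m}.$$

For inner $u$, the value $d(u,T_l)$ is within $r/\eta$ of $d(h,T_l)$. There are therefore at most $C_1=(2/\eta^2+2)^m$ classes.

Merge each class into its member closest to $h$. Then merge the outer members into the survivor $v$ closest to $h$. No member of the original group is closer to $h$ than $v$. By (F2), the movement is at most $2Y$. At most $C_1|T_j|$ clusters remain in total.

**Effect on later center sets.** Fix $l$ with $j<l\le j+m$, and let $Z=\sum_uw(u)d(u,T_l)$ over the group before the stage. The inner merges increase this quantity by at most $\eta rU=\eta Y$. The outer merges increase it by at most

$$\eta U\,d(v,T_l)\le\eta\sum_uw(u)\big(d(u,v)+d(u,T_l)\big)\le\eta(2Y+Z).$$

Let $Y_j$ be the value of $\mathrm{val}(\cdot,T_j)$ just before stage $j$. Summing over groups, stage $j$ has movement at most $2Y_j$. For $j<l\le j+m$, the new state $w'$ satisfies

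$$\mathrm{val}(w',T_l)\le(1+\eta)\,\mathrm{val}(w,T_l)+3\eta Y_j. \tag{3}$$

**Induction.** It remains to show that $Y_j\le(1+\delta)\beta_j$. Assume this for all earlier stages, so that $Y_i\le2\beta_i$ for $i<j$. The stages $i<j-m$ have total movement at most $4\sum_{i<j-m}\beta_i\le3e^{-m}\beta_j$. Apply (F1) to those stages, and (3) to the at most $m$ remaining ones. This gives

$$Y_j\le(1+\eta)^m\Big(\beta_j+3e^{-m}\beta_j+6\eta\sum_{i<j}\beta_i\Big)\le(1+\eta)^m(1+3e^{-m}+4\eta)\beta_j\le(1+\delta)\beta_j.\qquad\square$$

### B.2 Proof of Lemma 4.3

Choose $\delta\in(0,1]$ and a positive integer $M$ such that $q=e^{1/M}$ satisfies $2e\,q(1+\delta)^2\le2e+\varepsilon/2$. Fix an integer $R>2M^2/\delta^2$.

**Balanced populations.** Obtain $S'_p$ from $S_p$ by adding every representative $u$ with $w(u)d(u,S_p)>c_p/(R2^p)$. Then $|S'_p|\le(R+1)2^p$. The terms $w(u)d(u,S'_p)$ sum to at most $c_p$, and each is at most $c_p/(R2^p)$.

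Assign the representatives independently and uniformly to $M$ populations. For a fixed population and a fixed $p$, the sum of these terms has mean at most $c_p/M$ and variance at most $c_p^2/(MR2^p)$. By Chebyshev's inequality, it exceeds $(1+\delta)c_p/M$ with probability at most $M/(\delta^2R2^p)$.

Over all populations and all $p$, these probabilities sum to at most $2M^2/(\delta^2R)<1$. Fix an assignment in which none of these events occurs.

**Staggering.** Let $i_0$ be the least integer with $q^{i_0}\ge\min_pc_p$. For $i\ge i_0$, let $p(i)=\min\{p:c_p\le q^i\}$. Population $a\in\{0,\dots,M-1\}$ owns the steps $i=i_0+a,\ i_0+a+M,\dots$

Apply Lemma 4.2 to each population separately, using the sets $S'_{p(i)}$ and the bounds $(1+\delta)q^i/M$ of its own steps. These bounds grow by the factor $q^M=e$, as required. Execute the resulting stages in increasing order of $i$. Step $i$ has movement at most $2(1+\delta)^2q^i/M$.

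Fix $p$, and let $J$ be the least integer with $q^J\ge c_p$. After step $J+M-1$, every population has executed a step $i\ge J$, for which $p(i)\le p$. So at most $MC_1(R+1)2^p$ clusters remain. Since $M(q-1)\ge1$ and $q^J<qc_p$, the movement so far is at most

$$\frac{2(1+\delta)^2}{M}\cdot\frac{q^{J+M}}{q-1}\le2e\,q(1+\delta)^2c_p\le(2e+\varepsilon/2)\,c_p .$$

Take $C_0$ to be a power of two that is at least $MC_1(R+1)$. □

### B.3 Proof of Lemma 4.4

Let $T_j$ be a smallest set with $\mathrm{val}(w,T_j)\le6^j$, where $w$ is the initial state. Start with $j$ so small that this value is zero. In stage $j$, group by $T_j$ and merge each group into its member closest to the center.

Let $\mu_j$ be the total movement after stage $j$. It is zero for the first stage. By (F1) and (F2),

$$\mu_j\le\mu_{j-1}+2(6^j+\mu_{j-1}),$$

so $\mu_j\le4\cdot6^j$ by induction.

Let $o=\min_{|S|\le k}\mathrm{val}(w,S)$. If $o=0$, the first stage leaves at most $k$ clusters. Otherwise, the first stage with $6^j\ge o$ does so, and $\mu_j\le24\,o$. □

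### B.4 Proof of Theorem 4.1

Let $C_0=2^s$ be given by Lemma 4.3. Set $C=2C_0$ and $\Lambda=\lceil3000/\varepsilon\rceil$. For $k\ge C_0$, define

$$p_k=\lfloor\log_2(k/C_0)\rfloor,\qquad Q(k)=\mathrm{OPT}_{2^{p_k}}.$$

For $k<C_0$, let $Q(k)=\infty$. The function $Q$ is nonincreasing. Since $k/C<2^{p_k}\le k$, we have $Q(k)\ge\mathrm{OPT}_k$ for all $k$, and $Q(k)\le\mathrm{OPT}_{\lfloor k/C\rfloor}$ for $k\ge C$.

**The construction.** A *doubling phase* follows the sequence of Lemma 4.4, and a *staggered phase* follows the sequence of Lemma 4.3. Each phase starts from the current state, and the first is a doubling phase. To produce level $k$ from level $k+1$, do the following in order.

1. If the phase is staggered and $Q(k)>\Lambda Q(k+1)$, start a doubling phase.
2. If the phase is now doubling and $\mathrm{OPT}_k>Q(k)/\Lambda$, start a staggered phase. For $p\le p_k$, use an optimal set $S_p$ of at most $2^p$ centers and $c_p=\mathrm{OPT}_{2^p}+\mathrm{mov}_{k+1}$.
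3. Perform the next merge of the current phase.

When step 2 applies, $Q(k)$ is finite and $\mathrm{OPT}_k>0$. So $p_k$ is defined and each $c_p$ is positive. The bounds $c_p$ are valid by (F1). Step 1 ends any staggered phase before level $C_0-1$ is produced.

Let $K_1=7\Lambda^{s+2}$ and $K=25K_1+24$. We prove the following claims by induction as $k$ decreases. Together they imply the theorem.

- If level $k$ is produced in a doubling phase, then $\mathrm{mov}_k\le199\,Q(k)/\Lambda$ and $\mathrm{mov}_k\le K\cdot\mathrm{OPT}_k$.
- If level $k$ is produced in a staggered phase, then $\mathrm{mov}_k\le(2e+\varepsilon)Q(k)\le7Q(k)$ and $\mathrm{mov}_k\le K_1\mathrm{OPT}_k$.

Let $k_0\ge k$ be the first level produced in the current phase, and let $\mu=\mathrm{mov}_{k_0+1}$.

**Case 1) The phase is doubling.** In the first phase, $\mu=0$. Otherwise, level $k_0+1$ was staggered and step 1 applied at $k_0$. In both situations, $\mu\le7Q(k)/\Lambda$ and $\mu\le K_1\mathrm{OPT}_k$. Lemma 4.4 and (F1) give

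$$\mathrm{mov}_k\le\mu+24(\mathrm{OPT}_k+\mu).$$

Step 2 did not apply at $k$, so $\mathrm{OPT}_k\le Q(k)/\Lambda$. Both bounds follow.

**Case 2) The phase is staggered.** Either $\mu=0$, or level $k_0+1$ was produced in a doubling phase, or steps 1 and 2 both applied at $k_0$. In each situation, $\mu\le199\,Q(k_0)/\Lambda\le199\,Q(k)/\Lambda$. Since $C_02^{p_k}\le k$, Lemma 4.3 gives

$$\mathrm{mov}_k\le\mu+(2e+\varepsilon/2)\big(Q(k)+\mu\big)\le(2e+\varepsilon/2)Q(k)+7\mu\le(2e+\varepsilon)Q(k).$$

Let $k'=\min\{k_0,Ck\}$. Between $k'$ and $k$, the function $Q$ changes at most $s+1$ times. Each change is by a factor of at most $\Lambda$, because step 1 did not apply. Hence $Q(k)\le\Lambda^{s+1}Q(k')$.

If $k'=k_0$, the condition of step 2 gives $Q(k')<\Lambda\,\mathrm{OPT}_{k_0}\le\Lambda\,\mathrm{OPT}_k$. If $k'=Ck$, then $Q(k')\le\mathrm{OPT}_k$. Therefore $\mathrm{mov}_k\le7Q(k)\le K_1\mathrm{OPT}_k$. □

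### B.5 Proof of Proposition 4.5

Let $T_j$ be a smallest center set of cost at most $4^j$, starting with $j$ so small that this cost is zero. Each cluster $A$ has an *anchor* $h_A$, initially its only point. Let $B_j=\sum_A\mathrm{dsum}(h_A,A)$ after stage $j$.

In stage $j$, each cluster $A$ picks $p_A\in A$ minimizing $d(h_A,p_A)+d(p_A,T_j)$. Call these two terms $u_A$ and $v_A$. A minimum is at most an average, so

$$\sum_A|A|(u_A+v_A)\le B_{j-1}+4^j .$$

Assign $A$ to the center of $T_j$ nearest to $p_A$. Unite the clusters assigned to each center, and make that center their anchor. To form the union, start from the cluster $A^*$ with the smallest $v_A$ and add the others one at a time. We have $B_j\le2B_{j-1}+4^j$, and hence $B_j\le2\cdot4^j$.

At any moment of the stage, an old cluster $A$ can be served by $p_A$ if it is still unmerged, and by $p_{A^*}$ otherwise. That point lies in its current cluster and is within $u_A+2v_A$ of $h_A$. Every level produced in stage $j$ therefore costs at most

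$$B_{j-1}+2(B_{j-1}+4^j)\le3.5\cdot4^j .$$

Levels with $\mathrm{OPT}_k=0$ are reached in the first stage at no cost. Every other level is reached by the end of the first stage with $4^j\ge\mathrm{OPT}_k$, so it costs at most $14\,\mathrm{OPT}_k$. □

## C PROOFS OF SECTION 5

### C.1 Construction of the graph

We use the standard argument that free products of finite groups are residually finite. Let $\Gamma$ be the free product of cyclic groups $\Gamma_1,\dots,\Gamma_L$ of orders $s_1,\dots,s_L$. Let $F$ be the finite set of reduced words of length at most $2D$.

Let $\Gamma_i$ act on $F$ by right multiplication on each coset $u\Gamma_i$ contained in $F$, and trivially elsewhere. These actions define a homomorphism $\varphi$ from $\Gamma$ onto a finite permutation group $V$. A nonempty reduced word of length at most $2D$ sends the empty word to that word, so its image under $\varphi$ is not the identity.

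Take the elements of $V$ as clients and the cosets $v\varphi(\Gamma_i)$ as the blocks of rank $i$. These blocks have size $s_i$. The graph is connected because the subgroups $\varphi(\Gamma_i)$ generate $V$.

Consecutive hubs on a cycle have different ranks. A cycle with $2t$ edges thus gives a reduced word of length $t$ in the kernel of $\varphi$. Hence $t>2D$. □

### C.2 Proof of Lemma 5.2

Every edge of $G$ has length at least 1. A shortest path of length less than $2D$ between two clients cannot pass through the sink, so it lies in $G$. It contains at most $D$ clients.

**Exceptional clients.** Fix $i$. For each part $A\in\mathcal Q_i$ and each $l\ge i$, consider the center of $A$ and the center of the part of $\mathcal Q_l$ containing $A$. If both are clients and their distance is less than $2D$, fix a shortest path between them and mark its clients. For $l=i$, this marks the center of $A$ whenever it is a client. Let $Z_i$ be the set of marked clients. Then $|Z_i|\le(2CN/s_i)LD$.

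Call a client *exceptional* if, for some $i$, it is joined to $Z_i$ by a path in $G$ with at most $D$ hubs, all of rank less than $i$. The trivial path is allowed. Such paths reach at most $(Ls_{i-1})^D$ clients from any one client. The number of exceptional clients is therefore at most

$$\sum_{i=1}^L\frac{2CN}{s_i}\,LD\,(Ls_{i-1})^D=\frac NM .$$

It suffices to show that every other client $x$ satisfies $\sum_l\lambda_l\,d(x,z_l(x))\ge2eM/q$. Write $z_l=z_l(x)$. If $d(x,z_l)\ge D$ for some $l$, the inequality follows from the choice of $D$. So assume that all these distances are less than $D$. In particular, every $z_l$ is a client. Let $P_l$ be a shortest path from $x$ to $z_l$.

**Hubs persist.** Since $z_i\in Z_i$ and $x$ is not exceptional, $P_i$ contains a hub of rank at least $i$. Let $h_i$ be the first such hub, starting from $x$. We claim that $h_i$ lies on $P_l$ for every $l\ge i$.

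Let $y$ be the client just before $h_i$ on $P_i$. It is joined to $x$ through hubs of rank less than $i$, so $y\notin Z_i$. Since $d(z_i,z_l)<2D$, a path $P'$ between $z_i$ and $z_l$ was marked. This path avoids $y$.

The paths $P_i$, $P_l$ and $P'$ have fewer than $4D$ edges in total, so their union is a tree. In this tree, every edge of $P_i$ lies on $P_l$ or on $P'$. The edge $yh_i$ is not on $P'$, so it is on $P_l$. This proves the claim.

**Summing.** Let $j_0=0$. While $j_{t-1}<L$, let $j_t$ be the rank of $h_{j_{t-1}+1}$. This sequence increases strictly and ends at $L$, so the corresponding hubs are distinct.

The $t$-th hub lies on $P_l$ for all $l>j_{t-1}$. Both ends of $P_l$ are clients, so this hub contributes two edges of length $q^{j_t}$ to $P_l$. Using (2) and the inequality $e^a\ge ea$, we obtain

$$\sum_l\lambda_l\,d(x,z_l)\ge\sum_t2q^{j_t}q^{-j_{t-1}-1}\ge\frac{2e}{q}\sum_t\frac{j_t-j_{t-1}}{M}=\frac{2eM}{q}.\qquad\square$$

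### C.3 Proof of Lemma 5.3

Let $\nu=N+m+1$ be the number of vertices. Since $\mathrm{OPT}_\nu=0$, level $\nu$ has cost zero, and its clusters are exactly the vertices. From then on, points at the same vertex stay together.

We prove by induction on $t=0,\dots,m$ that level $\nu-t$ has two properties:

- each client forms a cluster by itself;
- every other cluster contains exactly one of $y_{t+1},\dots,y_m,\sigma$.

Both hold for $t=0$. For $t\ge1$, consider the flat solution with centers at all vertices except $y_1,\dots,y_t$. The vertex $y_t$ is within $\delta$ of the next vertex on its tail, and each earlier $y_u$ is within $D$ of $\sigma$. Hence

$$\mathrm{OPT}_{\nu-t}\le\delta\omega^t+D\sum_{u<t}\omega^u\le2\delta\omega^t,\qquad\text{so}\qquad\mathrm{cost}_{\nu-t}\le2K\delta\omega^t .$$

By induction, the merge that produces level $\nu-t$ unites two vertices of $V\cup\{y_t,\dots,y_m,\sigma\}$. The new cluster costs at least their distance times the smaller of their multiplicities.

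- If neither vertex is $y_t$, the cluster costs at least $\delta\omega^{t+1}>2K\delta\omega^t$.
- If one vertex is $y_t$ and the other is a client, it costs at least $\omega^t>2K\delta\omega^t$.

Both cases are impossible. So $y_t$ joins a later light vertex or the sink, which completes the induction.

At level $\nu-m=N+1$, all light vertices are in the cluster of the sink. At this and every coarser level, a cluster either consists of clients only or contains $\sigma$. In the second case, most of its points are at $\sigma$, so $\sigma$ is a medoid by the triangle inequality. □

### C.4 Proof of Theorem 5.1

Let $\ell_i=N/s_i+1$ and $k_i=C\ell_i$. The $k_i$ decrease with $i$, and $C\le k_i\le2CN/s_i\le N$.

Taking the sink and the hubs of rank $i$ as centers gives $\mathrm{OPT}_{\ell_i}\le WNq^i+E$. By (2) and $E\le W$,

$$\sum_i\lambda_i\,\mathrm{OPT}_{\ell_i}\le WN(M+2). \tag{4}$$

Now suppose that every cluster at the levels $k_1,\dots,k_L$ of a dendrogram is served from a location in $V\cup\{\sigma\}$. Split the points at the clients into $W$ copies of $V$. Apply Lemma 5.2 to the partitions induced on each copy. The service costs $\Phi_i$ of these levels then satisfy

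$$\sum_i\lambda_i\,\Phi_i\ge\Big(1-\frac1M\Big)WN\,\frac{2eM}{q}. \tag{5}$$

**Part (a).** By Lemma 5.3, inequality (5) holds with $\Phi_i=\mathrm{cost}_{k_i}$. Together with (1) and (4), it gives an index $i$ with $\mathrm{cost}_{k_i}>(2e-\varepsilon)\mathrm{OPT}_{\ell_i}$. Since $\ell_i=k_i/C$, this proves (a).

**Part (b).** Suppose that $\mathbb E[\mathrm{icost}_k]\le(2e-\varepsilon)\mathrm{OPT}_k$ for all $k$. Since $\mathrm{OPT}_{N+1}\le E$, Markov's inequality gives

$$\Pr[\mathrm{icost}_{N+1}\ge W\delta]\le\frac{6E}{W\delta}\le\frac1M .$$

Outside this event, each of the $N+1$ vertices of $V\cup\{\sigma\}$ holds a representative at level $N+1$. Otherwise the points at that vertex alone would pay at least $W\delta$. These are then all the representatives of that level. By inheritance, all later representatives also lie in $V\cup\{\sigma\}$.

So (5) holds with $\Phi_i=\mathrm{icost}_{k_i}$ with probability at least $1-1/M$. By (1) and (4),

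$$\sum_i\lambda_i\,\mathbb E[\mathrm{icost}_{k_i}]>(2e-\varepsilon)\sum_i\lambda_i\,\mathrm{OPT}_{\ell_i}\ge(2e-\varepsilon)\sum_i\lambda_i\,\mathrm{OPT}_{k_i},$$

which is a contradiction. □

**Distinct points.** Add a small $\eta>0$ to the distance between every two distinct input points. The result is a metric with no coincident points, and all costs are continuous in $\eta$. Part (a) says that every dendrogram satisfies one of finitely many strict inequalities, and part (b) says the same of every distribution. There are finitely many dendrograms, and the distributions over them form a compact set. Both parts therefore remain true for all sufficiently small $\eta$.
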